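# An Elementary Convergence Proof for the Multiplier Method of Hestenes and Powell in Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex program with finitely many inequality constraints and at least one Kuhn–Tucker vector, Rockafellar proved that the multiplier method converges for every fixed penalty factor, provided that the square roots of the minimization errors have a finite sum. The multipliers tend to a Kuhn–Tucker vector, and the primal iterates are asymptotically feasible and asymptotically optimal in value. This paper derives the theorem from two elementary estimates, one on each side of the computed value of the augmented Lagrangian. No dual function, proximal mapping, subgradient, or minimax theorem is used. The argument requires only that the errors themselves have a finite sum. An example shows that, for every sequence of tolerances with an infinite sum, the multipliers can fail to converge.

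## 1. Introduction

The multiplier method was introduced for equality constraints by Hestenes (Ref. 1) and Powell (Ref. 2). Rockafellar (Refs. 3–4) adapted it to the problem

$$\text{minimize } f_0(x) \text{ over } x\in X \text{ subject to } f(x)\le 0, \tag{1}$$

where $f=(f_1,\dots,f_m)$ and vector inequalities are read componentwise. For a *penalty factor* $r>0$, the augmented Lagrangian of this problem is

$$L_r(x,y)=f_0(x)+\frac{|\theta(y+2rf(x))|^2-|y|^2}{4r}. \tag{2}$$

Here $|\cdot|$ is the Euclidean norm, and $\theta(s)=\max\{s,0\}$ acts on each component. A cycle of the method finds a point $x^k$ minimizing $L_r(\cdot,y^k)$ to within a tolerance $\alpha_k$, and then replaces $y^k$ by $\theta(y^k+2rf(x^k))$.

Suppose that the problem is convex and has a Kuhn–Tucker vector. Theorem 2.1 of Ref. 3 states that, if

$$\sum_k\sqrt{\alpha_k}<+\infty, \tag{3}$$

then $y^k$ tends to a Kuhn–Tucker vector, the constraint violations at $x^k$ tend to zero, and $f_0(x^k)$ tends to the optimal value.

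The proof in Ref. 3 draws on several earlier results, mostly from Ref. 4. The dual function $\inf_x L_r(x,y)$ is identified with a differentiable regularization of the ordinary dual function, having the same maximizers. A gradient estimate places $y^{k+1}$ within a multiple of $\sqrt{\alpha_k}$ of an exact proximal step. Moreau's theorem that proximal mappings are nonexpansive (Ref. 5) and an ascent inequality then give the convergence of the multipliers. A further theorem transfers the result to $\{x^k\}$.

The proximal approach was developed further in Ref. 6. It is also the route taken in the recent, more general treatments of Andrews, Carpentier, and Taylor (Ref. 7) and De Marchi, Hoheisel, and Mehlitz (Ref. 8, Proposition 2.4 and Theorems 4.1–4.2), which retain conditions of the type (3).

The work closest to the present paper concerns the weaker condition

$$\sum_k\alpha_k<+\infty. \tag{4}$$

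Liu, Liu, and Ma (Ref. 9, Lemma 3.3 and Theorem 3.4) treated linear equality constraints and a composite objective with bounded domain, measuring the error by a linearized gap. Using the dual function and its gradient, they showed under (4) that the multipliers are bounded, the dual values converge to the optimum, and the constraint residuals vanish in the limit. Xu (Ref. 10, Theorems 3–4) allowed convex inequalities and assumed that a primal–dual solution exists. He obtained a one-step inequality by direct calculation and deduced from it that averages of the $x^k$ are asymptotically feasible and optimal under (4). For the iterates themselves, he returned to the proximal theory.

Some of the ingredients below are therefore known. The inequality between the outer members of (17) occurs, in their respective settings, in Refs. 9–10. The passage from one cluster point to the whole sequence is the standard quasi-Fejér argument (see Ref. 11), a form of which also closes the proof in Ref. 3. The disappearance of a quadratic term along a short line segment reflects the fact, established in Ref. 4, that the ordinary and augmented dual problems have the same solutions.

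What is added here is the observation that the whole theorem follows once the number $L_r(x^k,y^k)$ is enclosed between two bounds, the upper one containing a free point and a free step length. The bounds force this number to converge to the optimal value. The upper bound then identifies the cluster points of the multipliers, and the assertions about $x^k$ can be read off the definitions. None of the results cited above is assumed, and (4) suffices in place of (3).

## 2. Convergence Theorem

From now on, $X$ is a nonempty convex subset of a real vector space of any dimension, and $f_0,f_1,\dots,f_m:X\to R$ are convex. We refer to (1) as Problem (P) and write $\mu$ for its infimum. No topology is placed on $X$, and the infimum need not be attained.

Fix $r>0$, a starting vector $y^0\in R^m$ of arbitrary sign, and tolerances $\alpha_k\ge0$.

**Algorithm.** For $k=0,1,\dots$, choose $x^k\in X$ with

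$$L_r(x^k,y^k)\le L_r(x,y^k)+\alpha_k\qquad\text{for all }x\in X, \tag{5}$$

and put

$$y^{k+1}=\theta(y^k+2rf(x^k)). \tag{6}$$

As in Ref. 3, we call $\bar y\in R^m$ a *Kuhn–Tucker vector* for (P) if $\bar y\ge0$ and

$$\inf_{x\in X}\{f_0(x)+\bar y\cdot f(x)\}=\mu>-\infty. \tag{7}$$

**Theorem 2.1.** Let the convex problem (P) have a Kuhn–Tucker vector, and let $\{x^k\}$ and $\{y^k\}$ satisfy (5)–(6) with $\sum_k\alpha_k<+\infty$. Then $\{y^k\}$ converges to a Kuhn–Tucker vector, and

$$\limsup_{k\to\infty}f_i(x^k)\le0,\qquad i=1,\dots,m, \tag{8}$$

$$\lim_{k\to\infty}f_0(x^k)=\mu. \tag{9}$$

Since (3) implies (4), this contains Theorem 2.1 of Ref. 3 in full.

The hypothesis on the tolerances cannot be relaxed if the multipliers are to converge. The following example, which is not needed for the proof, shows this. Take $X=R$, $m=1$, $f_0(x)=\theta(-x)$, and $f_1(x)=x$. The Slater condition holds, $\mu=0$, and the Kuhn–Tucker vectors form the interval $[0,1]$. For $y\in[0,1]$, the tangent inequality $\theta(s)^2-y^2\ge2y(s-y)$ gives

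$$L_r(x,y)\ge\theta(-x)+yx\ge0\qquad\text{for all }x. \tag{10}$$

Let $\{y^k\}$ be any sequence in $[0,1]$ with $|y^{k+1}-y^k|\le2r\alpha_k$, and set $x^k=(y^{k+1}-y^k)/(2r)$. Then (6) holds. So does (5), because of (10) and

$$L_r(x^k,y^k)=\theta(-x^k)+\tfrac12(y^k+y^{k+1})x^k\le|x^k|\le\alpha_k. \tag{11}$$

Whenever $\sum_k\alpha_k=+\infty$, such a sequence $\{y^k\}$ can travel from $0$ to $1$ and back infinitely often.

**Proof of Theorem 2.1.** By (7), $\mu$ is finite, so (P) has feasible points. A vector $y\ge0$ is a Kuhn–Tucker vector if and only if

$$f_0(x)+y\cdot f(x)\ge\mu\qquad\text{for all }x\in X, \tag{12}$$

since the left side is at most $f_0(x)$ when $x$ is feasible. Write $\lambda_k=L_r(x^k,y^k)$. Directly from (2) and (6),

$$f_0(x^k)=\lambda_k-\frac{|y^{k+1}|^2-|y^k|^2}{4r}, \tag{13}$$

$$f(x^k)\le\frac{y^{k+1}-y^k}{2r}. \tag{14}$$

We first bound $\lambda_k$ from below. Let $\bar y$ be any Kuhn–Tucker vector. As $\bar y\ge0$, we may substitute (13) and (14) into $\mu\le f_0(x^k)+\bar y\cdot f(x^k)$. The result is

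$$|y^{k+1}-\bar y|^2-|y^k-\bar y|^2\le4r(\lambda_k-\mu). \tag{15}$$

To bound $\lambda_k$ from above, take $x\in X$, $t\in[0,1]$, and a feasible point $z$. By convexity, $w=(1-t)z+tx$ lies in $X$ and satisfies $f(w)\le tf(x)$. Since $a\le b$ implies $\theta(a)^2\le b^2$ for real $a$ and $b$, condition (5) applied at $w$ gives

$$\lambda_k\le\alpha_k+(1-t)f_0(z)+tf_0(x)+\frac{|y^k+2rtf(x)|^2-|y^k|^2}{4r}.$$

Expanding the square and taking the infimum over feasible $z$, we get

$$\lambda_k-\mu\le\alpha_k+t\,[f_0(x)+y^k\cdot f(x)-\mu]+rt^2|f(x)|^2. \tag{16}$$

Now combine (15) with the case $t=0$ of (16):

$$|y^{k+1}-\bar y|^2-|y^k-\bar y|^2\le4r(\lambda_k-\mu)\le4r\alpha_k. \tag{17}$$

The nonnegative sequence $|y^k-\bar y|^2+4r\sum_{j\ge k}\alpha_j$ is therefore nonincreasing. Hence $|y^k-\bar y|$ has a finite limit for every Kuhn–Tucker vector $\bar y$. In particular, $\{y^k\}$ is bounded. Moreover, both outer members of (17) tend to zero, so that $\lambda_k\to\mu$.

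Let $y^*$ be the limit of a subsequence of $\{y^k\}$. By (6), $y^*\ge0$. Fix $x\in X$ and $t\in(0,1]$, pass to the limit in (16) along the subsequence, and divide by $t$. This yields

$$0\le f_0(x)+y^*\cdot f(x)-\mu+rt|f(x)|^2. \tag{18}$$

Letting $t\downarrow0$, we see from (12) that $y^*$ is a Kuhn–Tucker vector. Thus $|y^k-y^*|$ has a limit, and the subsequence shows that this limit is zero.

Finally, since $y^k\to y^*$ and $\lambda_k\to\mu$, relation (14) gives (8) and relation (13) gives (9). ∎

The same proof allows a varying penalty factor $r_k\ge\rho>0$, provided that $\sum_k r_k\alpha_k<+\infty$. Relations (13)–(17) each concern a single cycle, so they hold with $r_k$ in place of $r$. From (17), $|y^k-\bar y|$ converges and $r_k(\lambda_k-\mu)\to0$. For $0<s\le\rho$, taking $t=s/r_k$ in (16) and multiplying by $r_k$ gives

$$r_k(\lambda_k-\mu)\le r_k\alpha_k+s\,[f_0(x)+y^k\cdot f(x)-\mu]+s^2|f(x)|^2. \tag{19}$$

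This leads to (18) with $s$ in place of $rt$. The remaining steps are unchanged, because $1/r_k$ is bounded.
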